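# Throughput-Optimal Two-Hop Cooperative Relaying without Per-State Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays that do not decode can forward a stored signal only in fading states compatible with the state in which it was received. Jose and Vishwanath gave a throughput-optimal algorithm for such networks with one virtual queue per encoding scheme and first-hop state. It requires discrete fading, and its number of queues is exponential in the number of relays. This paper treats centrally controlled two-hop half-duplex networks with i.i.d. block fading on an arbitrary state-space and countably many encoding schemes of bounded rate. We give one algorithm that is throughput-optimal, in the sense of bounded long-run mean backlog, without knowing the fading distribution or the arrival rates. If any policy with $B$ first-in-first-out relay queues supports the arrival rates with slack $\epsilon$, our algorithm has mean backlog at most $2(B+C)/\epsilon+1$. Here $C$ depends only on the second moment of the arrivals, measured in units of the largest packet. The order $B/\epsilon$ is optimal in the worst case. For one destination and many independent, identical relays with finite fading alphabets, the exponential growth rates of the necessary number of queues and of our backlog are bounded in terms of mutual information. These bounds coincide for an amplify-and-forward network.

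## I. Introduction

In a cooperative relay network, what a relay stores is often a noisy function of a codeword. Its usefulness depends on the code chosen at the source and on the fading during reception. A scheduler must take both into account when it decides what to forward.

The established solution is to create a queue for every combination and apply back-pressure [1], [2]. This has three drawbacks.

- First, it does not apply to continuous fading, where no state occurs twice.
- Second, the number of queues is exponential in the number of relays. The backlog can be exponential as well, even where a constant backlog is attainable (Example 1).
- Finally, it gives no indication of how many queues a particular network needs.

This paper addresses these drawbacks by giving each stored packet a price that reflects its competition with the other stored packets.

Section II reviews earlier work, and Section III summarizes the results. Section IV gives the system model. Section V bounds the rates achievable with a given number of queues and describes our queue-architecture. Section VI presents the algorithm and proves the main theorem. Section VII studies its tightness, and Section VIII concludes.

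## II. Background: Queues in Cooperative Relay Networks

Back-pressure and its drift analysis originate in non-cooperative networks [3], [4]. Yeh and Berry [5] extended them to decode-and-forward cooperation. Throughput and delay for a buffered decode-and-forward relay are studied in [6].

Jose, Ying and Vishwanath [2] treated amplify-and-forward with two relays, using a queue for every end-to-end state. The closest work to ours is that of Jose and Vishwanath [1], which allows any forwarding scheme, $N$ relays and $K$ destinations. For a fading alphabet $\mathcal F$ and a set $\mathcal M$ of encoding schemes, their main theorem states that back-pressure on $|\mathcal M||\mathcal F|^N$ virtual queues per relay is throughput-optimal.

Pairing packets with fading states is also a dynamic matching problem. Maximally stable matching policies are known for finitely many types [7], [8]. Continuous types have been handled through geometric structure, as in spatial matching [9]. For multiresource jobs, Yao, Kowalik and Grosof [10] obtain a throughput-optimal family of policies by discretization. They assume a Lipschitz density and choose the grid according to the load and the distribution.

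Several of our ingredients have precedents.

- Bounding a matching rate by mean occupancy times opportunity rate is a standard constraint in linear programs for dynamic matching [11], [12].
- With one packet type, our tags behave like stack positions in last-in-first-out back-pressure [13].
- Our price equation has the form of the reservation-price equation of search theory [14].
- Our estimation lemma is a sample-compression argument [15].
- The optimization in Section VII-B is a form of information-constrained optimal transport [16].

We are not aware of an earlier answer to the following question. Can one algorithm be throughput-optimal for every fading distribution, with a backlog governed by the number of queues that the best architecture for that distribution would need?

## III. Main Results

For the two-hop i.i.d. model of Section IV, such an algorithm exists. We define regions $\mathcal T(B)$ that contain every rate-vector supportable with $B$ first-in-first-out (FIFO) relay queues (Lemma 1). We then give an algorithm with the following properties.

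1. It uses no knowledge of the fading distribution, the arrival rates, $B$ or the slack.
2. It is throughput-optimal for arbitrary fading state-spaces and measurable decodability conditions. Direct links are allowed (Theorem 3).
3. At slack $\epsilon$ inside $\mathcal T(B)$, its long-run mean backlog is at most $2(B+C)/\epsilon+1$. This holds for all $B$ at once, with no further dependence on the numbers of states, schemes, relays or destinations (Theorem 3).
4. Its relay-backlog guarantee cannot be improved by more than a factor of two as $B\to\infty$, even by policies that know all the statistics (Theorem 7).

In the finite setting of [1], one can always take $B=|\mathcal M||\mathcal F|^N$, but much smaller values may suffice. For symmetric single-destination networks, Theorem 8 replaces the exponent $\ln|\mathcal F|$ by a mutual information and gives a corresponding lower bound.

Our algorithm consults past fading states, so the queues alone are not a Markov chain. We therefore state stability as a bound on mean backlog, whereas [1] uses positive recurrence. Remark 1 gives a Markov version for finite alphabets with known support.

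## IV. System Model

A source serves $K$ destinations through $N$ relays. Blocks are indexed by $t=1,2,\dots$, and the network starts empty. The fading states $\mathbf F[t]=(F_1[t],F_2[t])$ of the two hops are i.i.d. over time, with unknown law $\pi$ on a product $\mathcal F_1\times\mathcal F_2$ of measurable spaces. The marginals are $\pi_1$ and $\pi_2$. The hops may be dependent within a block.

The encoding schemes form a finite or countable set $\mathcal M=\{1,2,\dots\}$. A packet of scheme $m$ carries $\mathbf r_m\in\mathbb R_+^K$ units of data. Rates are bounded, and we choose the unit so that $\|\mathbf r_m\|\le1$.

A packet sent with scheme $m$ in first-hop state $f_1$ has *label* $x=(m,f_1)\in\mathcal X:=\mathcal M\times\mathcal F_1$. It can be forwarded successfully exactly when the second-hop state lies in $S(x)\subseteq\mathcal F_2$. We assume only that $\{(x,g):g\in S(x)\}$ is measurable. As in [1], residual decoding errors are ignored.

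Direct links can be included in the first-hop state. A measurable set $\mathcal X_0\subseteq\mathcal X$, possibly empty, contains the labels that the destinations decode without the relays. Such packets are delivered at once and never stored. The controller knows the rates, the sets $S(x)$ and $\mathcal X_0$.

The arrivals $\mathbf A[t]\in\mathbb R_+^K$ are i.i.d., independent of the fading, and have mean $\boldsymbol\lambda$. We assume
$$C:=\tfrac12\left(1+\mathbb E\|\mathbf A[t]\|^2\right)<\infty .$$

In each block, the controller observes $\mathbf F[t]$. It then sends one new packet, forwards one stored packet, or idles. Stored packets leave only by being forwarded successfully. The source queues obey
$$\mathbf Q[t+1]=(\mathbf Q[t]+\mathbf A[t]-\mathbf r[t])^+,$$
where $\mathbf r[t]=\mathbf r_m$ if a new packet of scheme $m$ is sent, and $\mathbf r[t]=\mathbf 0$ otherwise. Let $n[t]$ be the number of stored packets at the start of block $t$. Each relay holds its own version of each of them.

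A *policy* is any causal, possibly randomized rule. It may depend on $\pi$ and $\boldsymbol\lambda$. Before $\mathbf F[t]$ is revealed, the policy's architecture makes some of the stored packets *accessible*, and only these may be forwarded in that block. Their number $w[t]\le n[t]$ is the *width*. An architecture with $B$ FIFO queues has $w[t]\le B$, however long the queues are.

### A. Notation

Vector inequalities and $(\cdot)^+$ are componentwise. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For a nonnegative process $Z$, we write
$$\overline Z=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb E Z[t].$$
The *mean backlog* is $\overline{\|\mathbf Q\|_1+n}$. A policy is *strongly stable* if this is finite. It is *weakly stable* if $\liminf_t\mathbb E[\|\mathbf Q[t]\|_1+n[t]]/t=0$. Strong stability implies weak stability.

## V. Achievable Rates & Queue-Architecture

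We first refine the static description of the throughput region so that it accounts for width.

**Definition 1.** A *flow* consists of measurable functions $a_m(\mathbf f)\ge0$, a finite measure $\nu$ on $\mathcal X$, and a measurable function $b(x,\mathbf f)\in[0,1]$ that vanishes unless $f_2\in S(x)$. They must satisfy
$$\sum_m a_m(\mathbf f)+\int b(x,\mathbf f)\,\nu(dx)\le1\qquad\text{for $\pi$-a.e. }\mathbf f,\tag{1}$$
and, for every bounded measurable $\phi$ on $\mathcal X$ that vanishes on $\mathcal X_0$,
$$\sum_m\int a_m(\mathbf f)\,\phi(m,f_1)\,\pi(d\mathbf f)=\iint\phi(x)\,b(x,\mathbf f)\,\nu(dx)\,\pi(d\mathbf f).\tag{2}$$
The *size* of the flow is $\nu(\mathcal X)$, and its *rate* is $\boldsymbol\mu=\sum_m\mathbf r_m\int a_m\,d\pi$.

Let $\mathcal T(B)$ be the closure of the set of nonnegative vectors dominated by the rate of a flow of size at most $B$. Let $\mathcal T$ be the closure of $\bigcup_B\mathcal T(B)$.

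Condition (1) is the half-duplex constraint, and (2) conserves packets of each label. The measure $\nu$ represents the mean number of accessible packets by label. All these regions are downward closed in $\mathbb R_+^K$ and lie in $[0,1]^K$.

**Lemma 1.** *If a policy is weakly stable, then $\boldsymbol\lambda\in\mathcal T$. If also $\overline w\le B$ for some $0<B<\infty$, then $\boldsymbol\lambda\in\mathcal T(B)$.*

*Proof.* Fix a horizon $\tau$. Define the following measures as expected counts over blocks $t\le\tau$, divided by $\tau$.

- $\nu(Y)$ counts accessible packets with label in $Y$, once for each block.
- $\beta(Y)$ counts blocks in which a packet is forwarded and its label $x$ satisfies $(x,\mathbf F[t])\in Y$.
- $\alpha_m(Y)$ counts blocks with $\mathbf F[t]\in Y$ in which the source sends a packet of scheme $m$ that is delivered by the end of block $\tau$.

A forwarded packet is accessible, and the accessible labels are independent of $\mathbf F[t]$. Hence $\beta\le\nu\otimes\pi$. So $\beta$ has a density $b\in[0,1]$ with respect to $\nu\otimes\pi$, which we may take to vanish unless $f_2\in S(x)$.

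Each block is used at most once. Therefore $\sum_m\alpha_m$ plus the fading marginal of $\beta$ is at most $\pi$, which gives (1) with $a_m=d\alpha_m/d\pi$. Both sides of (2) sum $\phi$ over the packets forwarded by block $\tau$, so (2) holds.

This flow has size $B_\tau=\tau^{-1}\sum_{t\le\tau}\mathbb Ew[t]<\infty$. All data that has arrived is at the source, in a stored packet, or in a delivered packet. Its rate therefore satisfies
$$\boldsymbol\mu_\tau\ge\boldsymbol\lambda-\tau^{-1}\,\mathbb E\big[\|\mathbf Q[\tau+1]\|_1+n[\tau+1]\big]\mathbf 1 .$$
The last term vanishes along a subsequence, so $\boldsymbol\lambda\in\mathcal T$. For the second claim, multiply $a_m$ and $\nu$ by $\min\{1,B/B_\tau\}$, which tends to one. ∎

**Corollary 2.** *In the finite model of [1], $\mathcal T=\mathcal T(|\mathcal M||\mathcal F|^N)$. This region contains every rate-vector satisfying the constraints of [1, Lemma 1].*

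*Proof.* Here $|\mathcal X|=|\mathcal M||\mathcal F|^N$. In any flow, replace $\nu$ by counting measure and $b(x,\mathbf f)$ by $\nu(\{x\})b(x,\mathbf f)$, which is at most one almost everywhere by (1). This proves the equality.

The constraints in [1] are time-sharing and conservation constraints on time fractions indexed by the scheme, the current state, and the two states seen by the packet. Summing the admissible fractions over the packet's second-hop state gives (1) and (2) with $\nu$ equal to counting measure. ∎

The requirement that $b$ be a density matters for continuous fading. Suppose both hop states are uniform on $[0,1]$, $S(m,f_1)=\{f_1\}$ and $\mathcal X_0=\emptyset$. Pairing equal states balances the two hops, yet $\mathcal T=\{\mathbf 0\}$.

**Tag-based Queue-architecture:** The controller keeps one list of the stored packets. Packet $i$ has a label $x_i$ and a *tag* $p_i>0$, which is assigned when the packet is sent and never changed. The *pressure* on a second-hop state $g$ at the start of block $t$ is
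$$D_t(g)=\max\{p_i:\ i\text{ is stored and }g\in S(x_i)\},$$
with $D_t(g)=0$ if there is no such packet.

Nothing is maintained for absent labels. Packets with equal labels are interchangeable and may share a FIFO queue. Thus at most $\min\{n[t],|\mathcal X|\}$ virtual queues are in use.

## VI. Throughput-Optimal Network Algorithm

For a probability measure $\rho$ on $\mathcal F_2$ and $p\ge0$, define
$$J_t(x,p;\rho)=\int_{S(x)}\big(p-D_t(g)\big)^+\rho(dg).$$
This is the increase in $\int D_t\,d\rho$ caused by storing a packet with label $x$ and tag $p$. It is continuous and nondecreasing in $p$, and it is zero at $p=0$.

Ideally, each tag would make this increase equal to one under $\pi_2$. Since $\pi_2$ is unknown, we use the empirical law $\hat\pi_t$ of $F_2[1],\dots,F_2[t]$ with a safety margin. Put
$$q_t=\|\mathbf Q[t]\|,\qquad\eta_t=5t^{-1/5}.$$
The *price* of a label $x\notin\mathcal X_0$ is
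$$P_t(x)=\min\{p\ge0:\ J_t(x,p;\hat\pi_t)\ge1+2\eta_tq_t\},\tag{3}$$
with $\min\emptyset=\infty$. Labels in $\mathcal X_0$ have price zero.

**Tag-based Algorithm:** In block $t$, the controller does the following.

1. If $n[t]<\sqrt t$, it computes
$$U_t=\max_{m\in\mathcal M,\ m\le t}\big\{\mathbf Q[t]\cdot\mathbf r_m-P_t(m,F_1[t])\big\}.$$
Otherwise it sets $U_t=-\infty$.
2. If $U_t>D_t(F_2[t])$, the source sends a packet using a maximizing scheme. If the packet is stored, its price becomes its tag.
3. Otherwise, if $D_t(F_2[t])>0$, the relays forward a packet of largest tag among those with $F_2[t]\in S(x_i)$.
4. Otherwise, the network idles.

Ties are broken by smallest index.

**Theorem 3.** *In the model of Section IV, the tag-based algorithm has the following properties for all $B>0$ and $\epsilon>0$.*

*(a) If $0<\delta<1$ and $\boldsymbol\lambda+\epsilon\mathbf 1\in(1-\delta)\mathcal T(B)$, then*
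$$\overline{\epsilon\|\mathbf Q\|_1+\delta n}\le(1-\delta)B+C+\delta .$$

*(b) If $\boldsymbol\lambda+\epsilon\mathbf 1\in\mathcal T(B)$, then*
$$\overline{\|\mathbf Q\|_1+n}\le\frac{2(B+C)}{\epsilon}+1.\tag{4}$$

*(c) If $\boldsymbol\lambda+\epsilon\mathbf 1\in\mathcal T$, then the algorithm is strongly stable.*

By Lemma 1, part (c) says that the algorithm is throughput-optimal. Combining Lemma 1 with part (b) gives a comparison with every other architecture.

**Corollary 4.** *Suppose some policy is weakly stable at arrival rate $\boldsymbol\lambda+\epsilon\mathbf 1$ and has $\overline w\le B$. This covers policies with $B$ FIFO relay queues and policies with mean relay backlog at most $B$. Then the tag-based algorithm satisfies (4) at arrival rate $\boldsymbol\lambda$.*

The proof of Theorem 3 uses two lemmas. The first controls the estimation error. The sets $S(x)$ are arbitrary, but the algorithm only evaluates sets described by a few past blocks.

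**Lemma 5.** *There are events $E_t$ with $\mathbb P(E_t^c)\le4e^{-3t^{3/5}}$ and $\sum_t\mathbb P(E_t^c)<1$ that have the following property. On $E_t\cap\{n[t]<\sqrt t\}$,*
$$|J_t(x,p;\hat\pi_t)-J_t(x,p;\pi_2)|\le\eta_tq_t\tag{5}$$
*for every $x=(m,F_1[t])$ with $m\le t$ and every $p\in[0,q_t]$.*

*Proof.* Consider the sets
$$Y=S(x_1)\setminus\bigcup_{j=2}^kS(x_j),\qquad x_j=(m_j,F_1[s_j]),$$
where $1\le k\le\lceil\sqrt t\rceil$ and $m_j,s_j\le t$. Let $E_t$ be the event that $|\hat\pi_t(Y)-\pi_2(Y)|\le\eta_t$ for all of them. There are at most $2t^{4\sqrt t}$ choices of the indices.

Fix one choice and condition on $\mathbf F[s_1],\dots,\mathbf F[s_k]$. This fixes $Y$. The conditioned blocks contribute at most $2\sqrt t\le2t^{4/5}$ in absolute value to
$$\sum_{s\le t}\big(\mathbf 1_Y(F_2[s])-\pi_2(Y)\big).$$
The other terms are independent centered indicators. For the sum to exceed $t\eta_t=5t^{4/5}$ in absolute value, their sum must exceed $3t^{4/5}$ in absolute value. By Hoeffding's inequality, this has probability at most $2e^{-18t^{3/5}}$.

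Since $4\ln t\le15t^{1/10}$, a union bound gives $\mathbb P(E_t^c)\le4e^{-3t^{3/5}}$. Since $t^{3/5}\ge1+\frac35\ln t$, these bounds sum to at most $4e^{-3}\sum_tt^{-9/5}<1$.

Finally,
$$J_t(x,p;\rho)=\int_0^p\rho\big(S(x)\cap\{D_t\le y\}\big)\,dy .$$
The set in the integrand is $S(x)$ minus the union of the $S(x_i)$ over stored packets with $p_i>y$. When $n[t]<\sqrt t$, it is one of the sets $Y$. This proves (5). ∎

The second lemma shows that the pressure counts the stored packets, although tags are not revised after departures.

**Lemma 6.** *For every $t$,*
$$\mathbb En[t]\le1+\mathbb E\int D_t\,d\pi_2.\tag{6}$$
*Moreover, the events $R_t=E_t^c\cup\{n[t]\ge\sqrt t\}$ satisfy $\mathbb E[q_t\mathbf 1_{R_t}]\to0$.*

*Proof.* Call a stored packet *regular* if $E_s$ held in the block $s$ in which it was sent. In that block, $n[s]<\sqrt s$ and $U_s>0$, so its tag $p$ is at most $q_s$. By (3) and (5), its label $x$ satisfies
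$$J_s(x,p;\pi_2)\ge1+\eta_sq_s.$$

Number the regular packets present at time $t$ as $1,\dots,n'$, in the order of their sending times $s_1<\dots<s_{n'}$. Let $H_0=0$ and $H_j=\max_{i\le j}p_i\mathbf 1_{S(x_i)}$. Packets $1,\dots,j-1$ were all present at time $s_j$, so $H_{j-1}\le D_{s_j}$. Therefore
$$\int(H_j-H_{j-1})\,d\pi_2=\int_{S(x_j)}(p_j-H_{j-1})^+d\pi_2\ge1+\eta_{s_j}q_{s_j}.\tag{7}$$
Summing over $j$ and using $H_{n'}\le D_t$ gives $n'\le\int D_t\,d\pi_2$. The expected number of irregular packets ever sent is at most $\sum_s\mathbb P(E_s^c)<1$. This proves (6).

Wherever $H_j>H_{j-1}$, we have $H_j=p_j\le q_{s_j}$. Thus (7) also gives
$$\int\big[\ln(1+H_j)-\ln(1+H_{j-1})\big]d\pi_2\ge\frac{1+\eta_{s_j}q_{s_j}}{1+q_{s_j}}\ge\min\{1,\eta_{s_j}\}\ge t^{-1/5}.$$
Let $Z_t=\sum_{s<t}\|\mathbf A[s]\|$, which bounds $q_s$ for all $s\le t$. Summing over $j$ yields $n'\le t^{1/5}\ln(1+Z_t)$.

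If $E_s$ holds for all $s>\sqrt t/2$, at most $\sqrt t/2$ packets are irregular. In that case, $n[t]\ge\sqrt t$ forces $\ln(1+Z_t)\ge t^{3/10}/2$. By Markov's inequality,
$$\mathbb P(R_t)\le\sum_{s>\sqrt t/2}4e^{-3s^{3/5}}+(1+\mathbb EZ_t)\,e^{-t^{3/10}/2}.$$
This decays faster than any power of $t$. Since $\mathbb Eq_t^2\le\mathbb EZ_t^2=O(t^2)$, the Cauchy–Schwarz inequality completes the proof. ∎

### A. Proof of Theorem 3

We begin with (a). Consider the Lyapunov function
$$V_t=\tfrac12\|\mathbf Q[t]\|^2+\sum_{i\text{ stored}}p_i .$$
It is nonnegative. It has finite mean because there are fewer than $t$ tags, each at most $Z_t$.

Let $G_t=\max\{U_t,D_t(F_2[t])\}\ge0$. Sending a packet adds its price to the sum of tags, and forwarding removes $D_t(F_2[t])$. Also $\|\mathbf A[t]-\mathbf r[t]\|^2\le\|\mathbf A[t]\|^2+1$. In each of steps 2–4, we therefore have
$$V_{t+1}-V_t\le\tfrac12\big(1+\|\mathbf A[t]\|^2\big)+\mathbf Q[t]\cdot\mathbf A[t]-G_t.\tag{8}$$

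Next we choose a flow for comparison. Fix $0<\epsilon'<\epsilon$. By hypothesis, some flow of size at most $B$ has rate $\boldsymbol\mu$ with
$$(1-\delta)\mu_k>\lambda_k+\epsilon'\qquad\text{for all }k.\tag{9}$$
Setting $a_m$ and $b$ to zero for all schemes $m>M$ preserves (1) and (2). For large $M$, it also preserves (9). Fix such a truncated flow, and let $t\ge M$.

We now compare the empirical prices with prices computed from $\pi_2$. Put $c_t=1+3\eta_tq_t$. Let $\phi_t=0$ on $\mathcal X_0$, and elsewhere let
$$\phi_t(x)=\max\{p\in[0,q_t]:\ J_t(x,p;\pi_2)\le c_t\}.$$
This function is bounded, measurable, and determined by the history before block $t$. Define
$$G_t^*(\mathbf f)=\max\Big\{D_t(f_2),\ \max_{m\le M}\big[\mathbf Q[t]\cdot\mathbf r_m-\phi_t(m,f_1)\big]\Big\}.$$
We claim that
$$G_t\ge G_t^*(\mathbf F[t])-q_t\mathbf 1_{R_t}.\tag{10}$$
On $R_t$, this follows from $\mathbf Q[t]\cdot\mathbf r_m\le q_t$ and $G_t\ge D_t(F_2[t])\ge0$. Off $R_t$, take $x=(m,F_1[t])$ with $m\le M$. There are three cases.

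- If $x\in\mathcal X_0$, then $P_t(x)=\phi_t(x)=0$.
- If $\phi_t(x)=q_t$, then $\mathbf Q[t]\cdot\mathbf r_m-\phi_t(x)\le0\le G_t$.
- Otherwise, $J_t(x,\phi_t(x);\pi_2)=c_t$ by continuity. Then (5) gives $J_t(x,\phi_t(x);\hat\pi_t)\ge1+2\eta_tq_t$, so $P_t(x)\le\phi_t(x)$.

In each case, $\mathbf Q[t]\cdot\mathbf r_m-\phi_t(x)\le G_t$. This proves (10).

Since $G_t^*\ge0$, we may apply (1) and then (2) to obtain
$$\begin{aligned}
\int G_t^*\,d\pi&\ge\sum_m\int a_m(\mathbf f)\big[\mathbf Q[t]\cdot\mathbf r_m-\phi_t(m,f_1)\big]\pi(d\mathbf f)+\iint b(x,\mathbf f)D_t(f_2)\,\nu(dx)\pi(d\mathbf f)\\
&=\mathbf Q[t]\cdot\boldsymbol\mu-\iint b(x,\mathbf f)\big[\phi_t(x)-D_t(f_2)\big]\pi(d\mathbf f)\,\nu(dx)\\
&\ge\mathbf Q[t]\cdot\boldsymbol\mu-\int J_t(x,\phi_t(x);\pi_2)\,\nu(dx)\\
&\ge\mathbf Q[t]\cdot\boldsymbol\mu-Bc_t .
\end{aligned}$$
The third line uses $0\le b(x,\mathbf f)\le\mathbf 1_{S(x)}(f_2)$. We also have $\int G_t^*\,d\pi\ge\int D_t\,d\pi_2$. A convex combination of the two bounds gives
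$$\int G_t^*\,d\pi\ge(1-\delta)\big(\mathbf Q[t]\cdot\boldsymbol\mu-Bc_t\big)+\delta\int D_t\,d\pi_2.\tag{11}$$

Take expectations in (8), recalling that $\mathbf F[t]$ and $\mathbf A[t]$ are independent of the past. Using (10), (11), Lemma 6 and $q_t\le\|\mathbf Q[t]\|_1$, we get
$$\begin{aligned}\mathbb E[V_{t+1}-V_t]\le{}&C+(1-\delta)B+\delta+o(1)-\delta\,\mathbb En[t]\\&-\sum_k\big[(1-\delta)\mu_k-\lambda_k-3B\eta_t\big]\,\mathbb EQ_k[t].\end{aligned}$$
By (9), each bracket exceeds $\epsilon'$ for all large $t$. Summing over $t$ and using $V_t\ge0$ gives
$$\overline{\epsilon'\|\mathbf Q\|_1+\delta n}\le C+(1-\delta)B+\delta .$$
Replacing $\epsilon'$ by $\epsilon$ multiplies the left side by at most $\epsilon/\epsilon'$. Letting $\epsilon'\uparrow\epsilon$ proves (a).

For (b), note that $\lambda_k+\epsilon\le1$ for all $k$. Hence $\boldsymbol\lambda+\frac\epsilon2\mathbf 1\le(1-\frac\epsilon2)(\boldsymbol\lambda+\epsilon\mathbf 1)$, and (a) applies with both slack parameters equal to $\epsilon/2$.

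For (c), the definition of $\mathcal T$ gives $\boldsymbol\lambda+\frac\epsilon2\mathbf 1\in\mathcal T(B)$ for some finite $B$, so (b) applies. ∎

**Remark 1 (A Markov version).** Suppose that $\mathcal M$, $\mathcal F_1$ and $\mathcal F_2$ are finite, arrivals and rates are integer multiples of a common unit, and the support of $\pi_2$ is known. Let $\rho$ be uniform on that support, so that $\kappa^{-1}\rho\le\pi_2\le\kappa\rho$ for some $\kappa$. Drop the restrictions $m\le t$ and $n[t]<\sqrt t$. Replace (3) by the least integer $p$ with $J_t(x,p;\rho)\ge1$. The source queues and the packet list then form a countable Markov chain.

The argument for (7) gives $n[t]\le\kappa\int D_t\,d\pi_2$. Repeat the proof of (a) with $c_t=\kappa$ and with $\phi_t=\min\{P_t-1,q_t\}$ off $\mathcal X_0$. Now $G_t\ge G_t^*(\mathbf F[t])-1$, so the conditional drift is at most
$$C+1+\kappa B-\epsilon'\|\mathbf Q[t]\|_1-\delta\int D_t\,d\pi_2 .$$
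A bound on the integral bounds both the number of packets and their integer tags. The drift is therefore at most $-1$ outside a finite set of reachable states. This is the Foster–Lyapunov condition used in [1].

## VII. Tightness and Scaling with the Number of Relays

### A. Tightness of the Backlog Bound

The dependence of Theorem 3 on $B$ and on the slack is unavoidable.

**Theorem 7.** *For every integer $B\ge1$ and $\delta\in(0,1)$, there is a single-destination network with $\lambda\in(1-\delta)\mathcal T(B)$ in which every weakly stable policy has*
$$\overline n\ge\frac{(1-\delta)B}{2\delta}.$$
*In this network, the tag-based algorithm has $\overline n\le\big((1-\delta)B+\frac34\big)/\delta+1$.*

*Proof.* Use one scheme of rate one and no direct links, and identify labels with first-hop states. Let $\mathbf F[t]$ be uniform on the $2B$ pairs $(j,0)$ and $(0,j)$, $1\le j\le B$. Put $S(j)=\{j\}$ for $j\ge1$, and $S(0)=\emptyset$. Arrivals are Bernoulli with mean $\lambda=(1-\delta)/2$.

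Take $\nu$ to be counting measure on $\{1,\dots,B\}$, with $a(j,0)=1$ and $b(j,(0,j))=1$, and all other values zero. This flow shows that $\frac12\in\mathcal T(B)$. Since $C\le\frac34$, the upper bound follows by applying Theorem 3(a) with $\delta'<\delta$ and $\epsilon=(\delta-\delta')/2$, and letting $\delta'\uparrow\delta$.

For the lower bound, let $z_j[t]$ count the stored packets of label $j\ge1$. Fix a horizon $\tau$ and put
$$y_k=\frac1{\tau B}\sum_{t\le\tau}\sum_{j=1}^B\mathbb P(z_j[t]=k),\qquad k\ge0 .$$
Then $\sum_ky_k=1$. For $k\ge1$, let $d_k$ be $2/\tau$ times the expected number of blocks in which some $z_j$ falls from $k$ to $k-1$. Let $\theta=\sum_kd_k$.

Each fading state has probability $1/(2B)$, so $d_k\le y_k$. Each fall from $k$ to $k-1$ is preceded by its own rise from $k-1$ to $k$, so also $d_k\le y_{k-1}$. Consequently,
$$\theta+d_k=\sum_{i\le k}d_i+\sum_{i\ge k}d_i\le\sum_{i<k}y_i+\sum_{i\ge k}y_i=1 .$$
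In particular, $\theta<1$. The step function equal to $d_k$ on $(k-1,k]$ has mass $\theta$ and height at most $1-\theta$. Its first moment $\sum_k(k-\frac12)d_k$ is therefore at least $\theta^2/(2(1-\theta))$. It follows that
$$\frac1\tau\sum_{t\le\tau}\mathbb En[t]\ge B\sum_kky_k\ge B\sum_kkd_k\ge\frac{B\theta}{2(1-\theta)}.$$
The mean forwarding rate is $\theta/2$. Weak stability thus gives $\limsup_\tau\theta\ge2\lambda=1-\delta$, and the bound follows. ∎

The next example shows that the algorithm of [1] can have a backlog exponentially larger than ours.

**Example 1.** Let $K=1$, with no direct links and $F_1[t]$ uniform on $\mathcal F^N$. Packets of rate $\frac12$ can always be forwarded. Packets of rate $1$ can be forwarded only in one second-hop state, which has probability $\frac1{10}$. In each block, two units of data arrive with probability $\frac1{10}$, so $\lambda=\frac15$ and $C=\frac7{10}$.

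The low-rate scheme with $a=\frac12$, $\nu=\frac12\pi_1$ and $b=1$ gives $\frac14\in\mathcal T(\frac12)$. By (4), our mean backlog is at most $49$ for every $N$.

Whenever the algorithm of [1] sends a new packet, it maximizes $(Q-r_m\sum_jQ_j^{m,f_1})r_m$ over $m$. Here $Q_j^{m,f_1}$ is the virtual queue at relay $j$ for scheme $m$ and the current first-hop state. When $Q>0$, it can therefore choose rate $\frac12$ only if the rate-$1$ queue for that state is nonempty. Given the past, this has probability at most $n[t]/|\mathcal F|^N$.

Suppose that algorithm has finite mean backlog. In the long run, rate-$1$ packets deliver at most $\frac1{10}$ units per block. Rate-$\frac12$ packets sent when $Q=0$ carry at most $\frac1{20}$ units per block, since they need an arrival in the same block. Hence
$$\frac15\le\frac1{10}+\frac1{20}+\frac{\overline n}{2|\mathcal F|^N}.$$
Its mean backlog is thus at least $|\mathcal F|^N/10$.

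### B. Many Relays

Consider a sequence of networks indexed by $N$, with one destination and no direct links. Let $\mathcal F_1=\mathcal F_2=\mathcal F^N$ for a fixed finite alphabet $\mathcal F$, with $\pi_1=\sigma_1^{\otimes N}$ and $\pi_2=\sigma_2^{\otimes N}$. There is one scheme for each rational rate in $(0,1]$.

A packet of rate $r$ received in state $\mathbf u$ can be forwarded in state $\mathbf v$ exactly when $r\le\Gamma_N(P_{\mathbf u,\mathbf v})$. Here $P_{\mathbf u,\mathbf v}$ is the empirical law of the pairs $(u_j,v_j)$. We assume that $0\le\Gamma_N\le1$ and that $\Gamma_N$ converges uniformly to a continuous function $\Gamma$. The arrival law does not depend on $N$.

Let $\Pi$ be the set of laws on $\mathcal F^2$ with marginals $\sigma_1$ and $\sigma_2$. Let $I(P)$ be the mutual information of $P$ in nats. For $0<2\lambda<\max_\Pi\Gamma$, define
$$I_-=\min\{I(P):P\in\Pi,\ \Gamma(P)\ge2\lambda\},\qquad I_+=\inf\{I(P):P\in\Pi,\ \Gamma(P)>2\lambda\}.$$

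**Theorem 8.** *Under these assumptions, every sequence of weakly stable policies satisfies*
$$\liminf_{N\to\infty}\frac1N\ln\overline w\ge I_-,$$
*and the tag-based algorithm satisfies*
$$\limsup_{N\to\infty}\frac1N\ln\overline{Q+n}\le I_+ .$$
*If $2\lambda<\Gamma(\sigma_1\otimes\sigma_2)$, its mean backlog remains bounded as $N\to\infty$.*

*Proof.* Take a flow of size at most $B$ and rate $\mu$, and let $\beta=b\,(\nu\otimes\pi)$. By (1) and (2), $\beta$ has mass at most $\frac12$, its $\mathbf u$- and $\mathbf v$-marginals are at most $\pi_1$ and $\pi_2$, and $\mu=\int r\,d\beta$. In particular $\mu\le B$. Lemma 1 then gives $\overline w\ge\lambda$, which settles the lower bound when $I_-=0$.

Otherwise, fix $0<\iota<I_-$. By compactness, there is $\zeta\in(0,\lambda)$ such that $\Gamma(P)\le2\lambda-2\zeta$ whenever $I(P)\le\iota$ and the marginals of $P$ are within $\zeta$ of $\sigma_1$ and $\sigma_2$. By the law of large numbers, the pairs violating the marginal condition have $\beta$-mass $o(1)$, uniformly over flows.

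Fix $\mathbf u$ and a joint type $P$, and let $(U,V)$ have law $P$. At most $e^{NH(V|U)}$ sequences $\mathbf v$ have this joint type with $\mathbf u$, and each has $\pi_2$-probability at most $e^{-NH(V)}$ [17, Ch. 2]. Summing over types gives
$$\pi_2\{\mathbf v:I(P_{\mathbf u,\mathbf v})>\iota\}\le(N+1)^{|\mathcal F|^2}e^{-N\iota}.$$
Since $\beta\le\nu\otimes\pi$ and $r\le\Gamma_N\le1$ holds $\beta$-almost everywhere,
$$\mu\le\lambda-\zeta+o(1)+B(N+1)^{|\mathcal F|^2}e^{-N\iota}.$$
For large $N$, the inclusion $\lambda\in\mathcal T(B)$ therefore forces $B\ge\frac\zeta2(N+1)^{-|\mathcal F|^2}e^{N\iota}$. Apply Lemma 1 and let $\iota\uparrow I_-$.

For the upper bound, fix $P\in\Pi$, a rational $r$ with $2\lambda<r<\Gamma(P)$, and $\zeta>0$. Put $B=e^{N(I(P)+\zeta)}$. Let $\ell$ be the density of $P^{\otimes N}$ with respect to $\pi_1\otimes\pi_2$. Let $\omega$ equal $\ell$ on the set
$$\{\ell\le B,\ \Gamma_N(P_{\mathbf u,\mathbf v})\ge r\},$$
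and zero elsewhere. By the law of large numbers, this set has $P^{\otimes N}$-probability tending to one.

Using only the scheme of rate $r$, define
$$\nu=B\pi_1,\qquad b(\mathbf u,\mathbf f)=\frac{\omega(\mathbf u,f_2)}{2B},\qquad a(\mathbf f)=\frac12\int\omega(f_1,\mathbf v)\,\pi_2(d\mathbf v).$$
Because $P\in\Pi$, each of the two terms in (1) is at most $\frac12$. Condition (2) holds by Fubini's theorem. This flow has size $B$, and its rate tends to $r/2$.

Thus (4) holds for large $N$ with $\epsilon=(r-2\lambda)/4$. Letting $\zeta\downarrow0$ and optimizing over $P$ gives the exponent $I_+$. If $P=\sigma_1\otimes\sigma_2$, then $\ell=1$ and we may take $B=1$. This proves the last claim. ∎

**Example 2 (Amplify-and-forward).** Let the link gains be independent and uniform on $\{0,1\}$, with real Gaussian noise of unit variance. The source has power $1/N$. Each relay scales its observation by $(N+1)^{-1/2}$ and so uses power at most $1/N$. In nats per symbol,
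$$\Gamma_N=\frac12\ln\left(1+\frac{(\sum_ju_jv_j)^2}{N\,(N+1+\sum_jv_j)}\right).$$

A law in $\Pi$ is determined by $d=P(U\ne V)$. It has $\Gamma=\frac12\ln(1+(1-d)^2/6)$ and $I=\ln2-h(d)$, where $h$ is the binary entropy. At the arrival rate
$$\lambda=\tfrac14\ln\big(1+(1-d)^2/6\big),\qquad0<d\le\tfrac12,$$
we therefore have $I_-=I_+=\ln2-h(d)$.

Every weakly stable architecture needs at least $e^{N(\ln2-h(d))-o(N)}$ FIFO queues. The entire mean backlog of the tag-based algorithm has this same exponent. For $d=\frac14$, the growth is about $1.14^N$, compared with the $2^N$ queues per scheme used in [1].

## VIII. Conclusion

In two-hop cooperative networks with i.i.d. fading and bounded rates, one fixed tag per packet suffices for throughput-optimality on any fading state-space. The resulting mean backlog is controlled by the number of queues that the best architecture needs at a slightly higher load. The order of this bound is optimal in the worst case.

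The guarantees concern long-run averages. The general algorithm stores past second-hop states at the controller, and we have not optimized its learning period. We also leave open whether the same bound holds for more than two hops.
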